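# Conditioning replaces dimension in the derivative-free solution of constrained nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of $F$ are needed to solve $n$ equations $F(x)=0$ over a convex set when the Jacobian is dense and unavailable. If conditioning is measured in the Euclidean norm, order $n$ evaluations are known to be necessary even for perfectly conditioned linear systems. We show that this obstruction disappears in the 1-norm and in the $\infty$-norm. With high probability, a randomized inverse secant method solves any linear system whose condition number in either norm is at most $\kappa$, to relative accuracy $\epsilon$, in $O(\kappa\log^4(n\kappa)+\log(1/\epsilon))$ evaluations. It needs no sparsity, symmetry, definiteness or diagonal dominance, and no products with the transpose. For $\kappa\le n$ the bound is optimal up to logarithmic factors, whereas deterministic methods need order $\sqrt n$ evaluations even for $\kappa=16$. For nonlinear systems with a Lipschitz Jacobian and a feasible, regular Newton path with known bounds, a projected version needs $\kappa+K\sqrt\kappa$ evaluations up to logarithmic factors, all at feasible points. Here $K\ge1$ is the Kantorovich number. Values of $F$ are assumed exact, and arithmetic is not counted.

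**Keywords:** nonlinear systems, convex constraints, derivative-free methods, secant updates, evaluation complexity.

**AMS Subject Classification:** 65H10, 65F10, 65Y20, 90C56.

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be a closed convex set with nonempty interior, and let $F$ map a neighbourhood of $\Omega$ into $\mathbb R^n$. We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

when only values of $F$ at points of $\Omega$ are available.

A finite-difference Newton step costs $n$ evaluations unless the Jacobian $J$ has structure such as sparsity [6]. Spectral residual methods [16] and Broyden-like methods [17] are designed to avoid this cost. Morini, Porcelli and Toint [19] placed both in a projected framework for (1), called PAND, and asked when the limit of the iterates is a solution. They gave three sufficient conditions: a definite symmetric part of $J$, strong diagonal dominance of $J$ with a diagonal of one sign, or steps that are eventually inexact Newton steps. The first two come with a bound on a condition number. The third leaves open how such steps can be obtained cheaply.

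This raises the question whether a bound on the condition number is enough by itself for solving (1) with far fewer than $n$ evaluations. The available evidence is negative. Krylov methods that do not use the transpose need $n$ steps on a cyclic permutation [20]. Dereziński, Epperly and Meyer [7] recently proved that every randomized algorithm needs $n/2$ products $v\mapsto Av$ to halve the residual of some orthogonal system. See [5, 13] for further work on computing without the transpose.

The dominance hypothesis of [19], however, bounds the condition number in the $\infty$-norm. We show that this consequence of the hypothesis suffices, for a suitable algorithm. Our results are the following.

- Every linear system with condition number at most $\kappa$ in the 1-norm or the $\infty$-norm can be solved, with high probability, in $O(\kappa\log^4(n\kappa)+\log(1/\epsilon))$ evaluations (Theorem 4.2). Skeel's condition number may be used instead.
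- If $J$ is Lipschitz and the Newton path from the starting point is feasible and regular, then (1) can be solved in $\kappa+K\sqrt\kappa$ evaluations up to logarithmic factors (Theorem 5.2). The Kantorovich number $K$ is the order of the usual bound on the number of damped Newton steps [22], so finite differences give a bound of order $nK$.
- Order $\min\{n,\kappa\}$ evaluations are necessary, and randomization cannot be avoided (Theorems 6.1 and 6.3).

We know of no earlier bound that is sublinear in $n$ and assumes only a condition number.

Several ingredients are borrowed. Secant equations along random directions were used for matrix inversion in [12], with Frobenius-norm updates. Testing a solver on its own error is the principle of bootstrap multigrid [4]. Our 1-norm fitting step comes from compressed sensing [8], which has been applied to sparse derivative-free models in [2]. We also use norms with exponent close to one as in online regression [11], exponential weights [10], Blackwell's approachability argument [3], and Cauchy sketches [14]. Preconditioners with provable guarantees are learned in [15] for symmetric matrices with Laplacian or related structure.

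Section 2 collects the assumptions and tools, and Section 3 describes the method. Sections 4 and 5 analyze the linear and the nonlinear case. Lower bounds are proved in Section 6, and Section 7 discusses limitations.

### 1.1 Notations

We write $(x)_i$ for a component of a vector and $(X)_i$ for a row of a matrix. The symbol $\|\cdot\|_r$ denotes the $r$-norm of a row or column vector, and the induced norm of a matrix. We set $\kappa_r(A)=\|A\|_r\|A^{-1}\|_r$. Absolute values and inequalities are entrywise, and $\mathbf 1$ is the vector of ones.

The column vector of Euclidean row norms of $X$ is denoted by $[X]$. Thus $[CX]\le|C|[X]$, and $\|X\|_\infty\le\sqrt n\,\|[X]\|_\infty$ for $X\in\mathbb R^{n\times n}$.

Throughout, $\Lambda$ is an integer such that $N=2^\Lambda$ is at least $n$ and exceeds a sufficiently large absolute constant. The constants $c_0,\dots,c_3$ and those hidden in $O(\cdot)$ are absolute.

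## 2 Preliminaries

Our linear results use the following hypothesis.

**Assumption 2.1** *The matrix $A\in\mathbb R^{n\times n}$ is nonsingular, $1\le\kappa\le N$, and $\Gamma=|A^{-1}||A|$ satisfies*

$$\|\Gamma^k\|_\infty\le N\kappa^k\qquad\text{for all }k\ge0. \tag{2}$$

Since $\|C\|_\infty\le n\|C\|_r$, condition (2) holds whenever $\|\Gamma\|_r\le\kappa$ for some $r\in[1,\infty]$. In particular, it holds if $\kappa$ bounds $\kappa_1(A)$, $\kappa_\infty(A)$, or Skeel's condition number $\|\Gamma\|_\infty$ [23]. It is unaffected by scaling the equations and by permuting equations or variables.

For comparison, conditions (48)–(49) of [19] imply $\kappa_\infty(J(x^*))<1/\alpha$, where $x^*$ is the limit point and $\alpha$ is the linesearch parameter. They are not invariant under a permutation of the equations.

For nonlinear problems we fix $\|\cdot\|$ to be either $\|\cdot\|_1$ or $\|\cdot\|_\infty$.

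**Assumption 2.2** *$F$ is continuously differentiable on a neighbourhood of $\Omega$, and $\|J(x)-J(y)\|\le L\|x-y\|$ for $x,y\in\Omega$. The constant $L>0$ and a ball $\{z:\|z-z_0\|\le\rho\}\subseteq\Omega$, $\rho>0$, are known.*

For $x\in\Omega$, $\|v\|\le\rho$ and $h\in(0,1]$, the quotient

$$\frac{F(x+h(z_0+v-x))-F(x+h(z_0-x))}{h} \tag{3}$$

uses two feasible points and differs from $J(x)v$ by at most $Lh\rho(\|z_0-x\|+\rho)$.

Accordingly, a *product with $A$* is an operation that, given $v$ and any positive tolerance, returns $Av$ to within that tolerance. By (3), a product with $J(x)$ costs two evaluations. We assume that some upper bounds on $\|A\|_\infty$ and $\|A^{-1}\|_\infty$ are known. They serve only to set tolerances and are unnecessary when products are exact.

Suppose that $X$ is built from $A$ and stored matrices by sums and products. In a computation of $Xv$, the error of each product with $A$ is amplified by a factor that can be bounded beforehand. Hence $Xv$ can be computed to any prescribed accuracy with the same number of products as in the exact case. Below, such matrices $X$ are always defined using the exact $A$ and are never formed.

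A *sketch with $q$ columns* is an $n\times q$ matrix with independent $\mathcal N(0,1/q)$ entries. Every random draw is independent of all that precedes it.

**Lemma 2.1** *There is a constant $c_0\ge1$ with the following property. If $X\in\mathbb R^{n\times n}$ is fixed and $G$ is a sketch with $q$ columns, then with probability at least $1-N^{-10}$,*

$$\big|\,\|zXG\|_2-\|zX\|_2\,\big|\le c_0\sqrt{\Lambda/q}\;|z|[X]\qquad\text{for all row vectors }z. \tag{4}$$

**Proof.** The matrix deviation inequality [18] states that, for a symmetric subset $T$ of the Euclidean unit ball and a standard Gaussian vector $g$,

$$\sup_{y\in T}\big|\,\|yG\|_2-\|y\|_2\,\big|\le \frac{c}{\sqrt q}\Big(\mathbb E\sup_{y\in T}\langle y,g\rangle+t\Big)$$

with probability at least $1-2e^{-t^2}$, where $c$ is absolute. Let $T$ be the convex hull of the normalized nonzero rows of $X$ and their negatives. The expectation is at most $\sqrt{2\ln(2n)}$, and $zX\in(|z|[X])\,T$. Take $t=3\sqrt\Lambda$. □

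Let $q_0=\lceil4c_0^2\Lambda\rceil$. For a sketch with $q_0$ columns, (4) gives

$$\tfrac12[X]\le[XG]\le\tfrac32[X]. \tag{5}$$

Given $\tau>0$, draw such a sketch, compute $\tilde S$ with $[\tilde S-XG]\le\frac\tau4\mathbf 1$, and set $\operatorname{Est}(X,\tau)=2[\tilde S]+\frac\tau2\mathbf 1$. This vector is positive, and (5) implies

$$[X]\le\operatorname{Est}(X,\tau)\le3[X]+\tau\mathbf 1. \tag{6}$$

**Lemma 2.2** *Let $A$ be nonsingular and $w>0$. With $O(\Lambda)$ products one can compute a vector $u$ which, with probability at least $1-nN^{-10}$, satisfies*

$$|A|w\le u\le7|A|w. \tag{7}$$

**Proof.** If $\xi$ has independent standard Cauchy entries, then $(A\operatorname{diag}(w)\xi)_i$ is $(|A|w)_i$ times a standard Cauchy variable. The modulus of that variable is below $1/2$ with probability less than $0.3$, and above $2$ with the same probability. By Hoeffding's inequality, the median of $100\Lambda+1$ independent moduli lies in $[1/2,2]$ with probability at least $1-2e^{-8\Lambda}\ge1-N^{-10}$.

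Since $(|A|w)_i\ge\min_j(w)_j/\|A^{-1}\|_\infty$, the products can be computed with errors below $\frac16|A|w$. Let $u$ be three times the componentwise median of the moduli of the computed products. □

Finally, put $\nu=1+1/\Lambda$. Since $n\le2^\Lambda$, we have $\|b\|_\nu\le\|b\|_1\le2\|b\|_\nu$ on $\mathbb R^n$. The function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex with respect to $\|\cdot\|_\nu$ [1]. Therefore, if $b$ has least $\nu$-norm in a closed convex set containing $b'$, then

$$\|b'-b\|_\nu^2\le\Lambda\big(\|b'\|_\nu^2-\|b\|_\nu^2\big). \tag{8}$$

## 3 The new algorithm

A correction $x\leftarrow x+H(b-Ax)$ multiplies the error in the solution of $Ax=b$ by $I-HA$. We construct a short list of matrices $H$ for which the product $X$ of these factors is small.

Each stage appends two matrices, using about $m$ test vectors up to logarithms. The first makes the residual $AX$ smaller than its trivial bound $|A|[X]$ by a factor of about $\sqrt m$. The second solves inverse secant equations and gains another factor of about $\sqrt m$ in passing from residuals to errors. Together they replace the bound $[X]$ by roughly $\Gamma[X]/m$, which is why $m$ can be nearly proportional to $\kappa$.

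The first matrix is produced by the following procedure. It uses a secant model $B_t$ in place of $A$ wherever a transpose is needed. Set

$$c_1=5+3c_0,\qquad c_2=2c_1+401,\qquad c_3=c_2+28 .$$

---

**Algorithm 3.1: REDUCE$(A,X,m)$**

Given $A,X\in\mathbb R^{n\times n}$ and an integer $m\ge16\Lambda$, set

$$\sigma=\sqrt{\Lambda/m},\qquad D=c_2\sigma m,\qquad \beta=\sigma/(16D),\qquad Y=AX,\qquad C_0=0 .$$

To *record* a matrix $S$ means to compute and store a pair $(\tilde S,\tilde V)$ with $[\tilde S-S]\le\sigma\mathbf 1$ and $[\tilde V-A\tilde S]\le\sigma\mathbf 1$.

Draw a sketch $G_0$ with $m$ columns and record $XG_0$.

For $t=1,\dots,m$ do

1. For each $i$, let $(B_t)_i$ minimize $\|b\|_\nu$ subject to $\|b\tilde S-(\tilde V)_i\|_2\le\sigma$ for all recorded pairs.
2. Let $\lambda_t$ be the probability vector with $(\lambda_t)_i$ proportional to $\exp\big(\beta\sum_{s<t}(\tilde a_s)_i\big)$.
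3. Set
$$\hat H_t=B_t^T\operatorname{diag}(\lambda_t)C_{t-1},\qquad d_t=\operatorname{Est}(\hat H_tY,1/n),$$
$$H_t=3\operatorname{diag}(d_t)^{-1}\hat H_t,\qquad C_t=C_{t-1}+I-B_tH_t .$$
4. Write $S_t=H_tY$, $E_t=Y-B_tS_t$ and $R_t=C_tY$, with $R_0=0$. Draw a sketch $G_t$ with $q_0$ columns and record $S_tG_t$.
5. Compute $\tilde a_t$ with $\|\tilde a_t-\hat a_t\|_\infty\le1$, where $(\hat a_t)_i=\langle(R_{t-1}G_t)_i,(E_tG_t)_i\rangle$.

Return $H=\frac1m\sum_{t=1}^mH_t$.

---

The linear solver is called the Randomized Inverse Secant (RIS) method.

---

**Algorithm 3.2: RIS$(A,\kappa)$**

Set $\tau=N^{-4}$, $m=\lceil168c_3^2\kappa\Lambda\rceil$, $\theta=c_3\sqrt{\Lambda/m}$ and $X=I$.

Repeat $4\Lambda$ times

1. Set $w=\operatorname{Est}(X,\tau)$ and compute $u$ by Lemma 2.2. Put $W=\operatorname{diag}(w)$ and $U=\operatorname{diag}(u)$. Stop with failure if $U$ is singular.
2. Set $H'=W\cdot\mathrm{REDUCE}(U^{-1}AW,\,W^{-1}X,\,m)\cdot U^{-1}$ and $X'=(I-H'A)X$.
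3. Draw a sketch $G$ with $m$ columns. Compute $\tilde S\approx X'G$ and $\tilde V\approx AX'G$ accurately enough that
$$[\tilde V-AX'G]\le\theta^2u,\qquad[A^{-1}\tilde V-\tilde S]\le\tau\mathbf 1. \tag{9}$$
4. For each $i$, let $(H'')_i$ minimize $|h|u$ over row vectors $h$ with $\|h\tilde V-(\tilde S)_i\|_2\le\tau$.
5. Append $H'$ and then $H''$ to the list, and replace $X$ by $(I-H''A)X'$.

Return the linear operator $Z$ for which $Zb$ is obtained from $x=0$ by applying $x\leftarrow x+H(b-Ax)$ for each listed $H$ in order.

---

Applying $Z$ takes at most $8\Lambda$ products with $A$, and $I-ZA$ equals the final $X$.

For problem (1) we write $F_0=F(x_0)\neq0$ and follow the Newton path.

**Assumption 3.1** *There is a continuous curve $y:[0,1]\to\Omega$ with $y(0)=x_0$ and $F(y(t))=(1-t)F_0$, along which $J$ is nonsingular and*

$$\|J\|\le M,\qquad\|J^{-1}\|\le1/\mu, \tag{10}$$

*for known constants $M$ and $\mu>0$.*

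The curve may touch the boundary of $\Omega$. The assumption holds, for example, if the level set $\{x\in\Omega:\|F(x)\|\le\|F_0\|\}$ lies in the interior of $\Omega$ and (10) holds on it. Indeed, the solution of $\dot y=-J(y)^{-1}F_0$ then has bounded speed, stays in that closed set, and extends to $t=1$.

In the nonlinear setting we put

$$\kappa=M/\mu,\qquad K=L\|F_0\|/\mu^2,\qquad\delta=\mu/(32L).$$

Calling RIS afresh at every step would cost about $K\kappa$ evaluations. To do better, we use earlier solvers as preconditioners. Let $\omega=17\Lambda$, and let $\ell\ge0$ be the largest integer with $\omega^\ell\le\sqrt\kappa$. The *level* of an integer $k\ge0$ is the least $j\in\{0,\dots,\ell\}$ such that $\omega^{\ell-j}$ divides $k$. If $j\ge1$, the *parent* of $k$ is the largest multiple of $\omega^{\ell-j+1}$ below $k$. Its level is at most $j-1$.

We write $J_k=J(x_k)$, and $\Pi(z)$ denotes a point of $\Omega$ nearest to $z$ in $\|\cdot\|$. For a box this can be the usual projection.

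---

**Algorithm 3.3: The projected RIS algorithm (PRIS)**

Given $x_0\in\Omega$, $\epsilon\in(0,1)$ and an integer $k_*\ge0$, set $\bar k=k_*+\lceil\log_3(2\kappa/\epsilon)\rceil$.

For $k=0,\dots,\bar k-1$ do

1. Define $Z_k$ as follows.
   - 1.1 If $k=k_*$, or if $k<k_*$ has level $0$, set $Z_k=\mathrm{RIS}(J_k,2\kappa)$.
   - 1.2 If $k<k_*$ has level $j\ge1$ and parent $k'$, set $Z_k=\mathrm{RIS}(Z_{k'}J_k,\omega^{2(\ell-j+1)})\,Z_{k'}$.
   - 1.3 If $k>k_*$, set $Z_k=Z_{k_*}$.
2. Set $b_k=(1-(k+1)/k_*)F_0$ if $k<k_*$, and $b_k=0$ otherwise.
3. Compute $p_k$ with $\|p_k+Z_k(F(x_k)-b_k)\|\le\epsilon\delta/(6\kappa)$.
4. Set $x_{k+1}=\Pi(x_k+p_k)$.

Return $x_{\bar k}$.

---

## 4 Convergence analysis

We first bound the residual left by REDUCE, and then deduce a componentwise contraction for each stage of RIS.

### 4.1 Analysis of the residual reduction

**Lemma 4.1** *Let $\|A\|_\infty\le1$ and $[X]\le\mathbf 1$. Then REDUCE uses $O(m\Lambda)$ products with $A$ and with $X$. With probability at least $1-8mnN^{-10}$, its output satisfies*

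$$[A(I-HA)X]\le c_3\sqrt{\Lambda/m}\;\mathbf 1 .$$

**Proof.** The first record takes $O(m)$ products and each iteration takes $O(q_0)$. Since $R_t=\sum_{s\le t}E_s$, we have

$$A(I-HA)X=\frac1mR_m-\frac1m\sum_{t=1}^m(A-B_t)S_t. \tag{11}$$

We identify an event of high probability and bound both terms on it.

*(i) The event.* We require (4) for $X$ and $G_0$, and (6) for every call in Step 3. We also require (5), with the sketch $G_t$, for each of $S_t$, $(A-B_t)S_t$, $R_{t-1}$ and $E_t$. Each matrix is determined before its sketch is drawn, so each of these $1+5m$ requirements fails with probability at most $N^{-10}$.

Define $(a_t)_i=\langle(R_{t-1})_i,(E_t)_i\rangle$. Let $\chi_t$ be the indicator of the event that $[R_{t-1}]\le D\mathbf 1$ and $[E_t]\le7\cdot\mathbf 1$. The quantities $a_t$, $\chi_t$ and $\lambda_t$ are determined before $G_t$ is drawn.

For unit vectors $x,y$ and a standard Gaussian vector $g$, polarization gives

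$$\langle x,g\rangle\langle y,g\rangle=\gamma g_1^2-(1-\gamma)g_2^2,$$

where $\gamma\in[0,1]$ and $g_1,g_2$ are independent standard normal variables. The standard bound $\mathbb Ee^{\eta(g_1^2-1)}\le e^{2\eta^2}$ for $|\eta|\le1/4$ therefore yields

$$\mathbb E\exp\big(\eta(\langle x,g\rangle\langle y,g\rangle-\langle x,y\rangle)\big)\le e^{2\eta^2},\qquad|\eta|\le1/4 .$$

By Jensen's inequality, this bound passes to convex combinations of such variables. Let $\zeta_t$ be a fixed component of $\chi_t(\hat a_t-a_t)/(7D)$, or the inner product of that vector with $\lambda_t$. Since $\sigma\le1/4$, the conditional expectation of $e^{\pm\sigma\zeta_t}$ given the past is at most $e^{2\sigma^2}$. As $\sigma^2m=\Lambda$, Markov's inequality gives, for each $t\le m$,

$$\Pr\Big(\Big|\sum_{s\le t}\zeta_s\Big|>12\sigma m\Big)\le2e^{-10\Lambda}\le N^{-10}.$$

We thus also require, for all $i$ and $t$,

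$$\Big|\sum_{s\le t}\chi_s(\hat a_s-a_s)_i\Big|\le84D\sigma m,\qquad\Big|\sum_{s\le t}\chi_s\lambda_s^T(\hat a_s-a_s)\Big|\le84D\sigma m. \tag{12}$$

There are $1+5m+(n+1)m\le8mn$ requirements in all. Assume from now on that they hold.

*(ii) The secant models.* Define $B_{m+1}$ by Step 1 after the last record. The row $(A)_i$ is always feasible in Step 1. Hence $\|(B_t)_i\|_\nu\le1$, $\|B_t\|_\infty\le2$ and $\|A-B_t\|_\infty\le3$. If $S$ was recorded before $B_t$ was formed, then

$$[(A-B_t)S]\le[(A-B_t)\tilde S]+3\sigma\mathbf 1\le5\sigma\mathbf 1. \tag{13}$$

Apply this to $S=XG_0$. Since (4) holds for all $z$ simultaneously, we obtain

$$[(A-B_t)X]\le c_1\sigma\mathbf 1\qquad\text{for all }t. \tag{14}$$

By (6), $[S_t]\le3\cdot\mathbf 1$. Together with $[Y]\le\mathbf 1$, this gives $[E_t]\le7\cdot\mathbf 1$.

The feasible sets in Step 1 decrease with $t$. Summing (8) gives $\sum_t\|(B_{t+1}-B_t)_i\|_\nu^2\le\Lambda$, and so

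$$\sum_{t=1}^m\|(B_{t+1}-B_t)_i\|_1\le2\sqrt{m\Lambda}=2\sigma m .$$

Now use (5), inequality (13) for $B_{t+1}$ and $S_tG_t$, and $[S_tG_t]\le\frac92\mathbf 1$. They give

$$\|(A-B_t)_iS_t\|_2\le2\|(A-B_t)_iS_tG_t\|_2\le10\sigma+9\|(B_{t+1}-B_t)_i\|_1 .$$

Consequently,

$$\sum_{t=1}^m[(A-B_t)S_t]\le28\sigma m\,\mathbf 1. \tag{15}$$

*(iii) One step, averaged over the rows.* Put $P_t=\hat H_tY=B_t^T\operatorname{diag}(\lambda_t)R_{t-1}$ and $\pi_j=\|(P_t)_j\|_2$. By (6),

$$\langle(P_t)_j,(S_t)_j\rangle=\frac{3\pi_j^2}{(d_t)_j}\ge\frac{3\pi_j^2}{3\pi_j+1/n}\ge\pi_j-\frac1n\ge\langle(P_t)_j,(X)_j\rangle-\frac1n .$$

Summing over $j$,

$$\sum_i(\lambda_t)_i\big\langle(R_{t-1})_i,(B_t(X-S_t))_i\big\rangle=\sum_j\langle(P_t)_j,(X-S_t)_j\rangle\le1 .$$

Since $E_t=(A-B_t)X+B_t(X-S_t)$, inequality (14) shows that

$$\lambda_t^Ta_t\le1+c_1\sigma D\qquad\text{whenever }[R_{t-1}]\le D\mathbf 1. \tag{16}$$

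*(iv) All rows.* We prove $[R_t]\le D\mathbf 1$ by induction, starting from $R_0=0$. Suppose that it holds for all indices below $t$. For $s\le t$ we then have $\chi_s=1$, and (5) gives

$$\|\tilde a_s\|_\infty\le\tfrac94\cdot7D+1\le16D .$$

Thus $\beta\|\tilde a_s\|_\infty\le\sigma$. Let $\Phi_s=\ln\sum_i\exp\big(\beta\sum_{r\le s}(\tilde a_r)_i\big)$, so that $\Phi_0=\ln n\le\Lambda$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\Phi_s-\Phi_{s-1}\le\beta\lambda_s^T\tilde a_s+\sigma^2$. Hence, for every $i$,

$$\sum_{s\le t}(\tilde a_s)_i\le\frac{\Phi_t}\beta\le\sum_{s\le t}\lambda_s^T\tilde a_s+\frac{2\Lambda}\beta=\sum_{s\le t}\lambda_s^T\tilde a_s+32D\sigma m .$$

Replacing $\tilde a_s$ by $\hat a_s$ on both sides costs at most $2m$. Using (12) and then (16), we get

$$\sum_{s\le t}(a_s)_i\le3m+(200+c_1)D\sigma m .$$

Since $m\le(\sigma m)^2$, the choice of $c_2$ gives

$$\|(R_t)_i\|_2^2=\sum_{s\le t}\big(2(a_s)_i+\|(E_s)_i\|_2^2\big)\le\big(55+2(200+c_1)c_2\big)(\sigma m)^2\le D^2 .$$

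This completes the induction. Inserting $[R_m]\le c_2\sigma m\mathbf 1$ and (15) in (11) proves the lemma. □

### 4.2 Analysis of the approximate inverse

**Theorem 4.2** *Let Assumption 2.1 hold. Then RIS uses $O(\kappa\Lambda^4)$ products with $A$ and none with $A^T$. With probability at least $1-N^{-7}$, it returns an operator $Z$, applicable with $8\Lambda$ products, such that*

$$\|I-ZA\|_\infty\le N^{-2}. \tag{17}$$

*In that case, for every $b$ and every $\epsilon\in(0,1)$, a further $O(\Lambda+\log(1/\epsilon))$ products give a vector $x$ with $\|x-A^{-1}b\|_\infty\le\epsilon\|A^{-1}b\|_\infty$.*

**Proof.** Consider one stage, and suppose that (6) and (7) hold in Step 1. Then $\|U^{-1}AW\|_\infty\le1$ and $[W^{-1}X]\le\mathbf 1$, so Lemma 4.1 applies. Its conclusion reads $[U^{-1}AX']\le\theta\mathbf 1$, that is,

$$[AX']\le\theta u. \tag{18}$$

The new error matrix is $X''=(A^{-1}-H'')AX'$. Fix $i$ and put $z=(A^{-1}-H'')_i$. By (9), the row $(A^{-1})_i$ is feasible in Step 4. Therefore

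$$|z|u\le2(|A^{-1}|u)_i,\qquad\|z\tilde V\|_2\le2\tau,\qquad\|zAX'G\|_2\le2\tau+\theta^2|z|u .$$

The matrix $AX'$ is determined before $G$ is drawn. Applying (4) to it, with (18) and $c_0\le c_3$, gives

$$\|zAX'\|_2\le2\tau+2\theta^2|z|u .$$

By (6) and (7), it follows that

$$[X'']\le4\theta^2|A^{-1}|u+2\tau\mathbf 1\le28\theta^2\,\Gamma\,(3[X]+\tau\mathbf 1)+2\tau\mathbf 1 .$$

The choice of $m$ ensures $84\theta^2\le1/(2\kappa)$. With $\bar\Gamma=\Gamma/(2\kappa)$, we obtain

$$[X'']\le\bar\Gamma[X]+\tau(\bar\Gamma+2I)\mathbf 1. \tag{19}$$

The matrix $\bar\Gamma$ is nonnegative, and $\|\bar\Gamma^k\|_\infty\le N2^{-k}$ by (2). Starting from $[I]=\mathbf 1$ and applying (19) in each of the $4\Lambda$ stages, we find that the final $X$ satisfies

$$\|[X]\|_\infty\le N2^{-4\Lambda}+5N\tau=6N^{-3}.$$

Hence $\|X\|_\infty\le6\sqrt n\,N^{-3}\le N^{-2}$, which is (17).

The total failure probability is at most $4\Lambda(8mn+n+2)N^{-10}$. This is below $N^{-7}$ because $m=O(N\Lambda)$ and $N$ is large. A product with $X$ or $X'$ costs at most $8\Lambda$ products with $A$. Each stage therefore costs $O(m\Lambda^2)$ products, and the total is $O(m\Lambda^3)=O(\kappa\Lambda^4)$.

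Finally, each correction $x\leftarrow x+Z(b-Ax)$ costs at most $8\Lambda+1$ products and multiplies the error by $I-ZA$. Starting from zero, $O(1+\Lambda^{-1}\log(1/\epsilon))$ corrections give relative error $\epsilon/2$. The tolerances of the products can be chosen to contribute at most another $\epsilon/2$. □

If $\kappa_1(A)$ or $\kappa_\infty(A)$ is at most $\kappa$, the relative error and the relative residual, in any $r$-norm, differ by a factor polynomial in $n$ and $\kappa$. The same bound then applies to the residual. In particular, Theorem 4.2 supplies the inexact Newton steps assumed in [19, Theorem 5.4].

## 5 Convergence to a solution of the nonlinear system

We start with the effect of one projected step.

**Lemma 5.1** *Let Assumption 2.2 hold, and let $y\in\Omega$ satisfy $\|J(y)^{-1}\|\le1/\mu$. Let $x,\bar x\in\Omega$ lie within $2\delta$ of $y$. Then $\|J(\bar x)^{-1}\|\le16/(15\mu)$. If moreover $\|I-ZJ(\bar x)\|\le1/32$, then $\|Z\|\le11/(10\mu)$ and, for every vector $e$,*

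$$\big\|\Pi\big(x-Z(F(x)-F(y))+e\big)-y\big\|\le\tfrac13\|x-y\|+2\|e\| .$$

**Proof.** We have $\|J(\bar x)-J(y)\|\le2L\delta=\mu/16$, which gives the bound on $J(\bar x)^{-1}$. The bound on $Z$ follows from $Z=(ZJ(\bar x))J(\bar x)^{-1}$.

Write $F(x)-F(y)=\bar J(x-y)$, where $\bar J$ is the average of $J$ over the segment from $y$ to $x$. Then $\|\bar J-J(\bar x)\|\le3L\delta=3\mu/32$, and so

$$\|I-Z\bar J\|\le\frac1{32}+\frac{33}{320}<\frac16 .$$

Since $y\in\Omega$, we have $\|\Pi(z)-y\|\le2\|z-y\|$ for all $z$, and the claim follows. □

**Theorem 5.2** *Let Assumption 2.2 hold and $N\ge\max\{n,2\kappa\}$. PRIS evaluates $F$ only in $\Omega$, and each of the following statements holds with probability at least $1-N^{-5}$.*

*(i) Suppose that Assumption 3.1 holds. Increase $L$ if necessary so that $K\ge1$, and let $N\ge K$ and $k_*=\lceil32K\rceil$. Then $\|F(x_{\bar k})\|\le\epsilon\|F_0\|$, and the number of evaluations is*

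$$O\big(\kappa\Lambda^4+K\sqrt\kappa\,\Lambda^7+\Lambda\log(1/\epsilon)\big).$$

*(ii) Suppose that (10) holds at a solution $x^*$ of (1), possibly on the boundary of $\Omega$, and that $\|x_0-x^*\|\le\delta$. Let $k_*=0$. Then $\|x_{\bar k}-x^*\|\le\epsilon\delta/\kappa$, and the number of evaluations is $O(\kappa\Lambda^4+\Lambda\log(1/\epsilon))$.*

**Proof.** Feasibility follows from Step 4 and (3).

In case (i), put $x^*=y(1)$ and $y_k=y(\min\{k/k_*,1\})$. By the inverse function theorem, the curve is differentiable with $\dot y=-J(y)^{-1}F_0$. Hence $\|y_{k+1}-y_k\|\le\|F_0\|/(\mu k_*)\le\delta$. In case (ii), put $y_k=x^*$ for all $k$. In both cases $b_k=F(y_{k+1})$.

We prove by induction that, unless a call to RIS fails,

$$\|x_k-y_k\|\le\delta\ \text{ for all }k,\qquad\|I-Z_kJ_k\|\le1/32\ \text{ for }k\le k_*. \tag{20}$$

The first inequality holds for $k=0$. Suppose that it holds up to $k$, and that the second holds before $k$. We first check Assumption 2.1 for the call made at iteration $k$.

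In Step 1.1, we have $\|J_k\|\le M+\mu/32$ and $\|J_k^{-1}\|\le16/(15\mu)$. The condition number of $J_k$ is thus at most $2\kappa$.

In Step 1.2, put $g=\omega^{\ell-j+1}$, so that $17\le g\le\sqrt\kappa$. Since $k-k'<g$, we have $\|x_k-x_{k'}\|\le2g\delta$ and $\|J_k-J_{k'}\|\le g\mu/16$. The matrix $A=Z_{k'}J_k$ has inverse $J_k^{-1}J_{k'}(Z_{k'}J_{k'})^{-1}$. By Lemma 5.1,

$$\|A\|\le\frac{33}{32}+\frac{11g}{160}\le g,\qquad\|A^{-1}\|\le\frac{32}{31}\Big(1+\frac g{15}\Big)\le g .$$

Its condition number is thus at most $g^2\le N$.

In both steps, Theorem 4.2 gives $\|I-Z_kJ_k\|_\infty\le N^{-2}$. Hence $\|I-Z_kJ_k\|\le1/N\le1/32$ in either norm.

Now apply Lemma 5.1 with $y=y_{k+1}$, $x=x_k$ and $\bar x=x_{\min\{k,k_*\}}$. It gives

$$\|x_{k+1}-y_{k+1}\|\le\frac13\|x_k-y_{k+1}\|+\frac{\epsilon\delta}{3\kappa}\le\delta. \tag{21}$$

This proves (20). There are $k_*+1$ calls to RIS, so the failure probability is at most $(k_*+1)N^{-7}\le N^{-5}$.

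For $k\ge k_*$ we have $y_k=x^*$, and (21) yields

$$\|x_{\bar k}-x^*\|\le3^{-(\bar k-k_*)}\delta+\frac{\epsilon\delta}{2\kappa}\le\frac{\epsilon\delta}\kappa .$$

In case (i), it follows that

$$\|F(x_{\bar k})\|\le2M\frac{\epsilon\delta}\kappa=\frac{\epsilon\|F_0\|}{16K}\le\epsilon\|F_0\| .$$

It remains to count Jacobian products, each of which costs two evaluations. For $k<k_*$ of level $j$, applying $Z_k$ takes at most $\omega^{j+1}$ of them. This is clear for $j=0$. For $j\ge1$ it follows by induction from $8\Lambda(\omega^j+1)+\omega^j\le\omega^{j+1}$. The work then has three parts.

- Step 1.1 is executed at most $2+k_*\omega^{-\ell}\le2+k_*\omega/\sqrt\kappa$ times, at a total cost of $O(\kappa\Lambda^4+k_*\sqrt\kappa\,\Lambda^5)$.
- At level $j\ge1$, Step 1.2 is executed at most $k_*\omega^{j-\ell}$ times. Each call uses $O(\omega^{2(\ell-j+1)}\Lambda^4)$ products with $Z_{k'}J_k$, and each of these costs at most $2\omega^j$. The level therefore costs $O(k_*\omega^{\ell+2}\Lambda^4)=O(k_*\sqrt\kappa\,\Lambda^6)$. There are at most $\Lambda$ such levels.
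- Step 3 costs $O(k_*\omega^{\ell+1}+\Lambda\log(2\kappa/\epsilon))$ in total.

Adding these gives both bounds. □

## 6 Lower bounds

In this section $\Omega=\mathbb R^n$, $x_0=0$ and $F(x)=Ax-b$. A method *halves the residual* if it returns $x$ with $\|F(x)\|_2\le\frac12\|F_0\|_2$. These problems satisfy the hypotheses of Theorem 5.2(i) with $K=1$, and the conclusion of that theorem halves the residual when $\epsilon\le1/(2\sqrt n)$.

We use [7, Theorem 1.2]: for $d$ above an absolute constant, a randomized algorithm that halves the residual of every orthogonal $d\times d$ system $Qy=b'$ with probability at least $2/3$, using products with $Q$ only, needs at least $d/2$ products.

**Theorem 6.1** *Let $d=\lfloor\min\{n,\kappa\}\rfloor$ exceed an absolute constant. A randomized method that halves the residual with probability at least $2/3$ whenever $\max\{\kappa_1(A),\kappa_\infty(A)\}\le\kappa$ needs at least $d/2$ evaluations.*

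**Proof.** Let $V\in\mathbb R^{n\times d}$ have orthonormal columns, and set

$$A=I+V(Q-I)V^T,\qquad b=Vb'. \tag{22}$$

Then $A$ is orthogonal, and an evaluation of $F$ can be simulated by one product with $Q$. Since $V^TF(x)=QV^Tx-b'$, halving the residual of $F$ halves that of $Qy=b'$.

Take for $V$ the first $d$ columns of the identity. The 1-norm and the $\infty$-norm of $A$ and $A^{-1}$ are then at most $\sqrt d$, and the result follows. □

Since $n+1$ evaluations always suffice, the randomized complexity of the linear problem is $\min\{n,\kappa\}$ up to logarithmic factors. Theorem 5.2(i) is optimal in the same sense when $K^2\le\kappa\le n$ and $\epsilon\le1/(2\sqrt n)$.

We can also identify the dependence on $n$ for all the other $r$-norms. The Euclidean norm is the only one in which bounded conditioning gives no polynomial saving.

**Corollary 6.2** *Fix $1<r<\infty$, put $s=\max\{r,r/(r-1)\}$, and fix a sufficiently large constant $\bar\kappa$ depending on $r$. Up to logarithmic factors and constants depending on $r$ and $\bar\kappa$, the number of evaluations needed to halve the residual with probability $2/3$ on the class $\kappa_r(A)\le\bar\kappa$ is $n^{2/s}$.*

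**Proof.** For any matrix $C$, each component of $|C||x|$ is at most $\|C\|_r\|x\|_r$, so $\||C|\|_r\le n^{1/r}\|C\|_r$. Applying this also to $C^T$ in the dual norm gives $\||C|\|_r\le n^{1/s}\|C\|_r$. Thus $\|\Gamma\|_r\le n^{2/s}\bar\kappa$, and Theorem 4.2 gives the upper bound.

By [9], $\mathbb R^n$ has a subspace of dimension $d\ge c(s)n^{2/s}$ on which $\|x\|_s\le C(s)n^{1/s-1/2}\|x\|_2$, with $c(s),C(s)>0$. Let $V$ in (22) span this subspace. Since $\|V^Tx\|_2\le n^{1/2-1/s}\|x\|_s$, both $A$ and $A^{-1}=A^T$ have $s$-norm at most $1+2C(s)$. By duality the same holds for the $r$-norm. The reduction in Theorem 6.1 gives the lower bound. □

The last result shows that no deterministic choice of spectral or secant steps can match Theorem 4.2. It combines the cyclic example of [20] with a resisting oracle [21].

**Theorem 6.3** *Let $d=\lfloor\sqrt{n/2}\rfloor\ge2$. A deterministic method that halves the residual whenever $\max\{\kappa_1(A),\kappa_\infty(A)\}\le16$ needs at least $d-1$ evaluations.*

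**Proof.** Fix $d$ disjoint blocks of $2d$ coordinates. Given at most $d$ points, the vectors supported on one block and orthogonal to those points form a subspace of dimension at least $d$. A vertex of its intersection with $[-1,1]^n$ has at least $d$ entries equal to $\pm1$. After normalization it is a Euclidean unit vector $h$ with $\|h\|_\infty\le d^{-1/2}$ and $\|h\|_1\le\sqrt{2d}$.

We choose such a vector $h_k$ in the $k$th block, for $k=1,\dots,d$, and set $h_{d+1}=h_1$ and

$$A=I+\sum_{k=1}^d(h_{k+1}-h_k)h_k^T,\qquad b=h_1 .$$

The matrix $A$ permutes the $h_k$ cyclically and fixes their orthogonal complement. It is orthogonal, with $\|A\|_1,\|A\|_\infty\le1+2\sqrt2<4$. It therefore belongs to the class, and the solution is $h_d$.

Suppose that the method evaluates $F$ at $v_1,\dots,v_{d-2}$ and returns $v_{d-1}$. Choose $h_1$ first. Once $v_k$ is known, choose $h_{k+1}$ orthogonal to $v_1,\dots,v_k$. All later $h_j$ will also be orthogonal to $v_k$, so

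$$F(v_k)=v_k+\sum_{j\le k}(h_{j+1}-h_j)h_j^Tv_k-h_1$$

is already determined and can be given to the method. At the end, $h_d$ is orthogonal to $v_{d-1}$. Hence $\|F(v_{d-1})\|_2=\|v_{d-1}-h_d\|_2\ge1=\|F_0\|_2$. □

## 7 Conclusion

A bound on the condition number in the 1-norm or the $\infty$-norm is enough to solve a dense linear system from function values, at a cost that is polylogarithmic in the dimension. The cost is nearly linear in the condition number, which is optimal for $\kappa\le n$, and it can only be reached by randomized methods. The same dependence on the dimension holds for convex-constrained nonlinear systems with Lipschitz Jacobian, near a regular solution or along a feasible regular Newton path.

These are statements about evaluation counts with exact function values. The algorithms store dense matrices, solve a convex program for each row, and have large constants, so they are not proposed as practical replacements for PAND. We have not determined whether the term $K\sqrt\kappa$ is optimal when $K>\sqrt\kappa$.

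## References

[1] K. Ball, E.A. Carlen, E.H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., 115 (1994), pp. 463–482.

[2] A.S. Bandeira, K. Scheinberg, L.N. Vicente, *Computation of sparse low degree interpolating polynomials and their application to derivative-free optimization*, Math. Program., 134 (2012), pp. 223–257.

[3] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956), pp. 1–8.

[4] A. Brandt, J. Brannick, K. Kahl, I. Livshits, *Bootstrap AMG*, SIAM J. Sci. Comput., 33 (2011), pp. 612–632.

[5] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[6] A.R. Curtis, M.J.D. Powell, J.K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974), pp. 117–119.

[7] M. Dereziński, E.N. Epperly, R.A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

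[8] D.L. Donoho, *Compressed sensing*, IEEE Trans. Inform. Theory, 52 (2006), pp. 1289–1306.

[9] T. Figiel, J. Lindenstrauss, V.D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[10] Y. Freund, R.E. Schapire, *A decision-theoretic generalization of on-line learning and an application to boosting*, J. Comput. System Sci., 55 (1997), pp. 119–139.

[11] C. Gentile, *The robustness of the p-norm algorithms*, Mach. Learn., 53 (2003), pp. 265–299.

[12] R.M. Gower, P. Richtárik, *Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1380–1409.

[13] D. Halikias, M.E. Hochstenbach, A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.

[14] P. Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM, 53 (2006), pp. 307–323.

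[15] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, arXiv:2310.18265, 2023.

[16] W. La Cruz, J.M. Martínez, M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*, Math. Comput., 75 (2006), pp. 1429–1448.

[17] D.H. Li, M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw., 13 (2000), pp. 181–201.

[18] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, *A simple tool for bounding the deviation of random matrices on geometric sets*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2169, Springer, 2017, pp. 277–299.

[19] B. Morini, M. Porcelli, Ph.L. Toint, *Approximate norm descent methods for constrained nonlinear systems*, Math. Comput., 87 (2018), pp. 1327–1351.

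[20] N.M. Nachtigal, S.C. Reddy, L.N. Trefethen, *How fast are nonsymmetric matrix iterations?*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 778–795.

[21] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[22] B. Polyak, A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw., 35 (2020), pp. 1272–1303.

[23] R.D. Skeel, *Scaling for numerical stability in Gaussian elimination*, J. ACM, 26 (1979), pp. 494–526.
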